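# The Price of Malicious Classification Noise in Learning Geometric Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Goldman and Mathias learn concepts bounded by surfaces of small variant in constant dimension, using the same grid for random and for malicious classification noise. We ask whether the two kinds of noise remain equally costly as the dimension $d$ grows, and show that they do not. Let the noise rate be $(1-\gamma)/2$. For concepts bounded by $v$ monotone surfaces under an unknown product distribution, with $\epsilon\le v/\sqrt d$ and $\epsilon\gamma\ge2^{-O(d)}$, the sample complexity is $\Theta(v/(\epsilon\sqrt d))^d$ under random noise. Malicious noise multiplies the base of this exponential by $\Theta(\min\{d,\ln(e/\gamma)\})$. For larger $\epsilon$ our bounds agree up to a logarithmic factor in the exponent. In particular, monotone Boolean functions are learnable under malicious classification noise in time $\exp(\tilde O(\sqrt d\,\ln(e/\gamma)/\epsilon))$, and the factor $\ln(e/\gamma)$ in the exponent is necessary. For boundaries that are only required to cross each axis-parallel line at most $v$ times, malice can multiply the base by nearly $1/\gamma$. The lower bounds are information-theoretic. One algorithm, running in time polynomial in its sample size, attains all of the upper bounds.

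**Keywords:** computational learning theory, geometric concepts, monotone functions, Massart noise

## 1. Introduction

We study how many examples are needed to PAC-learn geometric concepts over $[0,1]^d$ when the labels are noisy and $d$ is large. Our starting point is the work of Bshouty, Goldman and Mathias [4]. They measure a boundary by its *variant*, the least number of pieces into which it splits so that no axis-parallel line meets a piece twice. They learn under a product distribution by laying a grid over the domain and taking a majority vote in each cell. Such a vote is as reliable when an adversary chooses the corrupted labels as when they are flipped at random. This suggests a question. *Is malicious classification noise really no more expensive than random noise for these concepts, or does the cost of the grid conceal the difference?*

We answer the question for two classes, both of infinite VC-dimension. The class $\mathcal C_v^{\rm mono}$ consists of the concepts bounded by $v$ monotone surfaces. The larger class $\mathcal C_v^{\rm cross}$ consists of the concepts that change sign at most $v$ times on each axis-parallel line. For noise rate $\eta<1/2$, put
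$$\gamma=1-2\eta,\qquad \Lambda=\min\{d,\ln(e/\gamma)\}.$$
Each of the four resulting problems is governed by one parameter $R$:

| | random noise | malicious noise |
|---|---|---|
| $\mathcal C_v^{\rm mono}$ | $R=v\sqrt d/\epsilon$ | $R=\Lambda v\sqrt d/\epsilon$ |
| $\mathcal C_v^{\rm cross}$ | $R=vd/\epsilon$ | $R=vd/(\epsilon\gamma)$ |

We first give an algorithm that solves each problem, under any unknown product distribution, from $M(R)/(\epsilon\gamma)^2$ examples. Here, for an absolute constant $C$,
$$M(R)=\begin{cases}(2d/R)^{CR}&\text{if }R<d,\\ (CR/d)^d&\text{if }R\ge d.\end{cases}$$
The main step is to construct, for each region between two monotone surfaces, a low-degree function that is large on most of the region and has very little mass outside it. Reducing the outside mass by a factor $\gamma$ costs only a factor $\ln(e/\gamma)$ in $R$.

We then show that $\mathcal C_v^{\rm mono}$ requires
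$$\max\{c\,e^{c\min(R,d)},\ (cR/d)^d\}$$
examples in each noise model, for an absolute constant $c>0$. This holds under the uniform distribution, whatever the running time. When $R\ge d$ and $\epsilon\gamma\ge2^{-O(d)}$, the base of the exponential is thereby determined up to a constant. The two noise models can be far apart. At $\gamma=e^{-\sqrt d}$ and small constant $\epsilon$, monotone functions on $\{0,1\}^d$ are learnable from $2^{O(\sqrt d\log d)}$ examples under random noise, but need $2^{\Omega(d)}$ under malicious noise.

Finally, we show that our base for $\mathcal C_v^{\rm cross}$ is optimal under random noise for every $v\ge2$. Under malicious noise it is optimal up to a factor $O(\ln^2(e/\gamma))$ once $v\ge Cd\ln(v/(\epsilon\gamma))$.

## 2. Preliminaries

Let $\mathcal X=[0,1]^d$ with $d\ge6$, ordered coordinatewise. A concept is a Borel function $f:\mathcal X\to\{-1,+1\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

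Points are drawn independently from a product distribution $\mathcal D$. Under *random classification noise* [1], each label is flipped independently with probability $\eta$. Under *malicious classification noise* [18], an adversary chooses the label with probability $\eta$, and otherwise the label is correct. The adversary may know the target, the current point and the past, but not future draws. Thus the label $y$ of the current point $x$ satisfies
$$\mathbb E[\,y f(x)\mid x,\text{ the past}\,]\ge\gamma .$$
Our lower bounds use only adversaries that fix a flipping probability $\eta(x)\le\eta$ in advance. This is also known as Massart noise [17]. We abbreviate the two models to *random noise* and *malicious noise*. In neither are the points themselves corrupted.

An algorithm *learns* a class if, given $v$, $\epsilon$ and $\eta$, it returns with probability at least $2/3$ a hypothesis $h$ with $\mathcal D(h\ne f)\le\epsilon$. Arithmetic operations have unit cost.

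A concept belongs to $\mathcal C_v^{\rm cross}$ if it changes sign at most $v$ times along every axis-parallel line. If each such line meets the boundary of $f$ in at most $v$ points, which is the property supplied by variant $v$, then $f\in\mathcal C_{2v}^{\rm cross}$ (see Note 1).

A set $A$ is an *up-set* if $x\in A$ and $x\le y$ imply $y\in A$. Its boundary is a *monotone surface*, and has Lebesgue measure zero. A concept belongs to $\mathcal C_v^{\rm mono}$ if there are up-sets
$$\mathcal X=A_0\supseteq A_1\supseteq\dots\supseteq A_v\supseteq A_{v+1}=\emptyset$$
such that it is constant on each *layer* $A_j\setminus A_{j+1}$. These are the $v$-alternating functions of [2, 10]. They include every Boolean function of $v$ up-sets. Both classes are closed under composition with nondecreasing maps of the individual coordinates.

## 3. Previous Work

The product-distribution grid of [4] has $vd4^d/\epsilon$ intervals per axis. Harms and Yoshida [10] developed such grids for growing dimension. They agnostically learn Boolean functions of $v$ convex sets in time $O(\epsilon^{-2}(6dv/\epsilon)^d)$, and $\mathcal C_v^{\rm mono}$ in time $\min\{(dv/\epsilon)^{O(v\sqrt d/\epsilon^2)},O(\epsilon^{-2}(3dv/\epsilon)^d)\}$. Holzman, Moran and Shlimovich [12] use restrictions to axis-parallel lines for a different task, the uniform estimation of probabilities.

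For noise-free monotone functions on $\{0,1\}^d$, Bshouty and Tamon [5] obtained $\exp(\tilde O(\sqrt d/\epsilon))$. Blais *et al.* [2] and Black [3] treated $v$-alternating functions. Black's bound for product spaces is $\exp(\tilde\Theta(\min\{v\sqrt d/\epsilon,d\}))$, which leaves the base undetermined when $\epsilon\le v/\sqrt d$. For approximating real-valued monotone functions on $[0,1]^d$ from queries, Kunsch [13] gives bounds $(6d\epsilon)^{-d}$ and $(d/\epsilon)^d$.

The general way to handle malicious noise is to run an agnostic learner with excess error $\epsilon\gamma$. For monotone functions on the Boolean cube this takes time $\exp(\tilde O(\sqrt d/(\epsilon\gamma)))$; see Lange and Vasilyan [14]. We replace $1/\gamma$ in the exponent by its logarithm. For classes of finite VC-dimension, the distribution-free sample complexities of the two noise models agree up to logarithmic factors [17]. The separations familiar for halfspaces concern statistical query algorithms [6, 7]. We know of no earlier separation in sample complexity for the classes studied here.

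We borrow several tools. Nonnegative polynomials concentrated on one label were used against Massart noise by Diakonikolas *et al.* [7]. Our update rule is a form of defensive forecasting [20], and its guarantee is a form of multicalibration [11]. Our features form a hyperbolic cross [8], and Zhu and Ren [22] use related frequency costs for Lipschitz regression under product distributions. The one-sided noise operator and its Fourier action are known; see Lifshitz [16]. Lemma 5 combines the Margulis–Russo formula with the Cauchy–Schwarz bound on the influences of a monotone function, as in [5]. The lower bounds use Talagrand's random DNFs [19], stacked in windows as in [2, 3], and moment matching as in [15, 21].

## 4. A Noise-Tolerant Algorithm

In this section we reduce learning to the existence of certain low-degree functions, which the algorithm never has to find.

### 4.1. The Algorithm

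Fix integers $n\ge1$ and $1\le k\le d$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ with lengths proportional to $j_*^2$, where $j_*=\min\{j,n+1-j\}$. Then
$$c\,j_*^2/n^3\le|I_j|\le C\,j_*^2/n^3\le C/n.$$
The products of these intervals are the $n^d$ *cells*.

Let $b_{i,\ell}(x)\in\{-1,+1\}$ be the $\ell$th binary digit of the relative position of $x_i$ in its interval, with $+1$ denoting the upper half. Under the uniform distribution, the cell and all the bits are independent. For a finite set $S$ of pairs $(i,\ell)$, put
$$\chi_S=\prod_{(i,\ell)\in S}b_{i,\ell},\qquad {\rm wt}(S)=\sum_{(i,\ell)\in S}\ell .$$
A *feature* is the indicator of a cell multiplied by some $\chi_S$ with ${\rm wt}(S)\le2k$. Let $N$ be the number of features per cell. Taking $z=k/(2d)$ gives
$$N\le z^{-2k}\prod_{\ell\ge1}(1+z^\ell)^d\le(2d/k)^{2k}e^k. \tag{1}$$
The vector $\varphi(x)$ of all features satisfies $\|\varphi(x)\|^2=N$. It depends only on which of $n4^k$ subintervals contains each coordinate.

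The algorithm is shown in Figure 1. It only compares coordinates, breaking ties by independent uniform numbers attached to them.

> **Stage 1.** Draw $m_1$ unlabeled points. On each axis, replace each interior endpoint $a$ of the $n4^k$ subintervals by the empirical $a$-quantile. Compute $\varphi$ from these cut points.
>
> **Stage 2.** Set $w_+=w_-=0$. For $t=1,\dots,m_2$:
>
> 1. Define functions $\pi_t,p_t$ as follows, where $a_\pm=\langle w_\pm,\varphi(x)\rangle$.
>    - If $a_+\ge0$, then $\pi_t(x)=1$ and $p_t(x)=1$.
>    - If $a_+<0$ and $a_-\le0$, then $\pi_t(x)=0$ and $p_t(x)=-1$.
>    - If $a_+<0<a_-$, then $\pi_t(x)=a_-/(a_--a_+)$ and $p_t(x)=0$.
> 2. Draw a labeled example $(x,y)$.
> 3. Add $\pi_t(x)(y-p_t(x))\varphi(x)$ to $w_+$, and add $(1-\pi_t(x))(y-p_t(x))\varphi(x)$ to $w_-$.
>
> **Output** the hypothesis that is positive exactly where $\frac1{m_2}\sum_t\pi_t(x)\ge\frac12$.

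*Figure 1.* The learning algorithm for both classes and both noise models.

### 4.2. Analysis

We first remove the unknown distribution from the problem.

**LEMMA 1** *Let $m_1=Cd^2n^6 16^k\ln d$. With probability at least $9/10$, Stage 2 is equivalent to a run that uses the ideal cut points, has a target in the same class, and draws points from a distribution of density at most $e$.*

**Proof:** Let $F_i$ be the distribution function of $x_i$, and let $\zeta_i$ be its tie-breaking number. Replace $x_i$ by $F_i(x_i^-)+\zeta_i(F_i(x_i)-F_i(x_i^-))$. The new coordinate is uniform, the old one is a nondecreasing function of it, and almost surely all comparisons are preserved. We may therefore assume that $\mathcal D$ is uniform (see Note 2).

Every ideal subinterval has length at least $cn^{-3}4^{-k}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], an empirical distribution function has uniform error greater than $\xi$ with probability at most $Ce^{-2m_1\xi^2}$. Hence, with probability at least $9/10$, each empirical subinterval is at most $1+1/d$ times its ideal length. Apply on each axis the piecewise linear map that takes the empirical cut points to the ideal ones. The resulting density is at most $(1+1/d)^d\le e$. □

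From now through Section 6, probabilities and norms on $\mathcal X$ refer to the uniform distribution unless stated otherwise. An *$(\alpha,\beta)$-test* for the label $\sigma\in\{-1,+1\}$ is a linear combination $q$ of features such that:

- on each cell, its coefficient vector has Euclidean norm at most $8\sqrt N$;
- $\Pr[f=\sigma\text{ and }q<1]\le\alpha$;
- $\mathbb E[\,|q|\cdot\mathbf 1(f\ne\sigma\text{ or }q<0)\,]\le\beta$.

**LEMMA 2** *Suppose Stage 1 succeeds and both labels have $(\alpha,\beta)$-tests. Under malicious noise, the expected error of the hypothesis is at most*
$$C\Big(\alpha+\frac\beta\gamma+\frac{N n^{d/2}}{\gamma\sqrt{m_2}}\Big).$$
*Under random noise, if the tests are nonnegative, then $\beta/\gamma$ may be replaced by $\beta$.*

**Proof:** One update increases $\|w_+\|^2+\|w_-\|^2$ by at most
$$2(y-p_t)\big(\pi_ta_++(1-\pi_t)a_-\big)+4N.$$
The first term is nonpositive in each of the three cases, whatever $y$ is. So the final vectors have norm at most $2\sqrt{Nm_2}$.

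Let $q$ be the test for $+1$. Its full coefficient vector has norm at most $8\sqrt{Nn^d}$. Taking the inner product of that vector with $w_-$ gives
$$\sum_t(1-\pi_t(x_t))(y_t-p_t(x_t))\,q(x_t)\le16N\sqrt{n^dm_2}. \tag{2}$$
Whenever $\pi_t<1$ we have $p_t\le0$. In that case, given $x_t$ and the past, $(y_t-p_t)q$ has mean at least $\gamma q$ if $f=+1$ and $q\ge0$. At all other points it is at least $-2|q|$. Taking expectations in (2) and using the density bound, we get
$$\frac\gamma{m_2}\sum_t\mathbb E\big[(1-\pi_t(x_t))\,\mathbf 1(f(x_t)=1,\ q(x_t)\ge1)\big]\le2e\beta+16N\sqrt{n^d/m_2}. \tag{3}$$
The positive points with $q<1$ have mass at most $e\alpha$. Wherever the hypothesis is negative, the average of $1-\pi_t$ exceeds $1/2$. Since $x_t$ is independent of the function $\pi_t$, this bounds the expected mass of false negatives as claimed. False positives are handled in the same way, using $-w_+$ and the fact that $\pi_t>0$ implies $p_t\ge0$.

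Under random noise with $q\ge0$, the conditional mean of $(y_t-p_t)q$ is at least $\gamma fq$ whenever $p_t\le0$. The term $2e\beta$ in (3) then becomes $e\gamma\beta$. □

**LEMMA 3** *Let $R\ge\sqrt d$, and fix either concept class. Suppose that for all $n$ and $k$, every target has $(\alpha,\gamma\alpha)$-tests for both labels, where $\alpha=C\epsilon R/(nk)$. Then the algorithm learns the class under malicious noise from $M(R)/(\epsilon\gamma)^2$ examples, in time polynomial in that number. Under random noise, nonnegative $(\alpha,\alpha)$-tests suffice.*

**Proof:** For a large constant $C_0$, take
$$k=\min\{d,\lceil C_0R\rceil\},\qquad n=\lceil C_0R/k\rceil,\qquad m_2=\lceil C_0n^dN^2/(\epsilon\gamma)^2\rceil.$$
By Lemma 2, the expected error after a successful Stage 1 is at most $\epsilon/5$. The failure probability is therefore at most $1/10+1/5<1/3$.

If $C_0R\le d$, then $n=1$ and $R\le k\le2C_0R$. Otherwise $k=d$ and $n\le2C_0R/d$. In both cases (1) gives $n^dN^2\le M(R)$. Since $d\ge6$ and $R\ge\sqrt d$, a bound of the same form holds for $m_1$. The vectors have $n^dN$ entries, which gives the running time. □

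We close the section with a simple source of tests. Let $P$ be the orthogonal projection onto the span of the features of weight at most $k$. A product of two functions in the range of $P$ is a combination of features. On each cell, Cauchy–Schwarz gives
$$|Pg|\le\sqrt N\,\|g\|_{\rm cell}, \tag{4}$$
where $\|\cdot\|_{\rm cell}$ is the normalized $L^2$ norm on that cell. For a combination of features, this norm equals the norm of its coefficient vector on the cell.

Write ${\rm Var}_{i,\ell}$ for the variance in the bit $b_{i,\ell}$ with everything else fixed. Then $\mathbb E\,{\rm Var}_{i,\ell}\,g$ is the squared norm of the part of the expansion of $g$ that involves this bit. Hence
$$\|g-Pg\|^2\le\frac1k\sum_{i,\ell}\ell\;\mathbb E\,{\rm Var}_{i,\ell}\,g. \tag{5}$$
The same inequality holds for independent biased bits, with the corresponding orthonormal product basis.

**LEMMA 4** *If $\|f-Pf\|^2\le\theta$, then both labels have nonnegative $(\theta,\theta)$-tests.*

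**Proof:** Let $g=(1+\sigma f)/2$ and $q=4(Pg)^2$, so that $\|g-Pg\|^2\le\theta/4$. Where $f\ne\sigma$ we have $q=4(g-Pg)^2$. Where $f=\sigma$ and $q<1$ we have $|g-Pg|>1/2$. The coefficient bound follows from (4). □

## 5. Learning $\mathcal C_v^{\rm cross}$ Under a Product Distribution

**THEOREM 1** *The class $\mathcal C_v^{\rm cross}$ is learnable under any unknown product distribution from $(Cv/\epsilon)^d/(\epsilon\gamma)^2$ examples with random noise, and from $(Cv/(\epsilon\gamma))^d/(\epsilon\gamma)^2$ examples with malicious noise. The time is polynomial in these bounds.*

**Proof:** Fix a line in direction $i$. Flipping $b_{i,\ell}$ keeps a point in the subinterval determined by its cell and its first $\ell-1$ bits. These subintervals have length at most $C2^{-\ell}/n$, and $f$ is nonconstant on at most $v$ of them. Thus $\mathbb E\,{\rm Var}_{i,\ell}f\le Cv2^{-\ell}/n$, and (5) gives $\|f-Pf\|^2\le Cvd/(nk)$. Apply Lemmas 4 and 3, with $R=vd/\epsilon$ for random noise and $R=vd/(\epsilon\gamma)$ for malicious noise. □

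A Boolean function of $v$ Borel convex sets belongs to $\mathcal C_{2v}^{\rm cross}$. In our noise models, Theorem 1 therefore removes the factor $d^d$ from the bound of [10].

**COROLLARY 1** *For constant $v$, $\epsilon$ and $\eta<1/2$, Boolean functions of $v$ convex sets are learnable in time $2^{O(d)}$ under any product distribution, even with malicious noise.*

Exponential dependence on $d$ is necessary, because convex sets shatter $\{0,1\}^d$.

## 6. Learning $\mathcal C_v^{\rm mono}$ Under a Product Distribution

Under malicious noise, Lemma 4 costs a factor $1/\gamma$ in $R$. We reduce this to $\Lambda$ by smoothing each layer twice, once with noise that only moves points down and once with noise that only moves them up.

Fix $L\ge2k$. The cell and the bits with $\ell\le L$ divide $\mathcal X$ into small boxes. These form a finite grid $\Omega$ with its natural order. For real $s$, let $\mu_s$ be the product measure on $\Omega$ in which the cell has its usual distribution and $b_{i,\ell}$ has mean $\tanh(s\ell)$.

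**LEMMA 5** *For every up-set $A$ of $\Omega$,*
$$\frac{\partial}{\partial s}\mu_s(A)=2\sum_{i,\ell}\ell\;\mathbb E_{\mu_s}{\rm Var}_{i,\ell}\mathbf 1_A\le Ce^{-|s|/3}\,\frac{\sqrt d}{n}.$$

**Proof:** A bit of level $\ell$ has probability proportional to $e^{s\ell b}$ of taking the value $b$. So the derivative equals $\sum\ell\,{\rm Cov}(\mathbf 1_A,b_{i,\ell})$. As a function of one bit $b$, the indicator $\mathbf 1_A$ is either constant or $(1+b)/2$. This proves the equality.

Fix a line of $\Omega$ in direction $i$. On it, $A$ is a terminal segment, so at most one interval $I_j$ contributes to the covariances. Conditional on that interval, let $\theta$ be the smaller of the probabilities of $A$ and its complement, and let $c_\ell={\rm Cov}(\mathbf 1_A,b_{i,\ell})$. Clearly $c_\ell\le2\theta$.

The $\ell$th bit can affect $\mathbf 1_A$ for only one setting of the preceding $\ell-1$ bits. Thus $c_\ell$ is at most the probability of that setting times ${\rm Var}\,b_{i,\ell}$. There are two cases.

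- If $|s|\ge\ell^{-1/2}$, then ${\rm Var}\,b_{i,\ell}\le4e^{-2|s|\ell}\le4e^{-|s|-\sqrt\ell}$.
- If $|s|<\ell^{-1/2}$, then each bit of level below $\sqrt\ell$ takes either value with probability at most $(1+\tanh1)/2<0.9$. The setting has probability at most $0.9^{\sqrt\ell-1}$.

In both cases $c_\ell\le Ce^{-|s|-c\sqrt\ell}$. Combine the two bounds on $c_\ell$ with exponents $2/3$ and $1/3$. The contribution of the line is then
$$|I_j|\sum_\ell\ell c_\ell\le Ce^{-|s|/3}|I_j|\,\theta^{2/3}.$$

Let $u_i$ be the smaller of the probabilities of $A$ and its complement on the whole line. If $j_*=1$, then $u_i\ge|I_j|\theta$ and $|I_j|^{1/3}\le C/n$. If $j_*\ge2$, then $u_i\ge cj_*^3/n^3$. Either way, $|I_j|\theta^{2/3}\le Cu_i^{2/3}/n$.

It remains to show that $\sum_i\mathbb E\,u_i^{2/3}\le2\sqrt d$. Generate the coordinates of $\mu_s$ as nondecreasing functions of independent uniform variables $V_i$, and put
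$$\psi(t)={\rm sign}(t-\tfrac12)\min\{t,1-t\}^{-1/3}.$$
This function has mean zero and second moment less than $5$. It also satisfies $\int_{1-a}^1\psi=\frac32\min\{a,1-a\}^{2/3}$. Hence
$$\sum_i\mathbb E\,u_i^{2/3}=\tfrac23\,\mathbb E\Big[\mathbf 1_A\sum_i\psi(V_i)\Big]\le\tfrac23\sqrt{5d}.\qquad\square$$

Now set
$$s=\frac{\ln(e/\gamma)}k,\qquad\Delta=\frac{\sqrt d}{nk}.$$
Given $x$, form a random point $x^\downarrow\le x$ as follows. Independently change each positive bit of level $\ell\le L$ to $-1$ with probability $\tanh(s\ell)$, and take the lowest corner of the resulting box. Form $x^\uparrow\ge x$ symmetrically, by raising negative bits and taking the highest corner. Write $T^\downarrow g(x)=\mathbb E\,g(x^\downarrow)$ and $T^\uparrow g(x)=\mathbb E\,g(x^\uparrow)$.

**LEMMA 6** *Let $A\subseteq\mathcal X$ be an up-set. For all sufficiently large $L$,*
$$\Pr[\mathbf 1_A(x^\downarrow)\ne\mathbf 1_A(x)]\le C\Lambda\Delta,\qquad\|T^\downarrow\mathbf 1_A-PT^\downarrow\mathbf 1_A\|^2\le C\gamma^2\Delta .$$
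*The same bounds hold for $x^\uparrow$ and $T^\uparrow$.*

**Proof:** Let $A'$ be the up-set of boxes whose lowest corner lies in $A$. The box obtained by lowering the bits has distribution $\mu_{-s}$. Since $x^\downarrow\le x$, the first probability equals
$$\big(\Pr[A]-\mu_0(A')\big)+\big(\mu_0(A')-\mu_{-s}(A')\big).$$
The first term tends to zero as $L$ grows, because the boundary of $A$ is null. By Lemma 5, the second is at most $C\min\{s,1\}\sqrt d/n$. This is at most $C\Lambda\Delta$, since $k\le d$.

Let $b'$ be the lowered version of a bit $b$ of level $\ell$, and let $\tau=\tanh(s\ell)$. The normalized character of $b'$ satisfies
$$\mathbb E\Big[\frac{b'+\tau}{\sqrt{1-\tau^2}}\ \Big|\ b\Big]=\sqrt{\frac{1-\tau}{1+\tau}}\;b=e^{-s\ell}b .$$
On each cell, the coefficient of $\chi_S$ in $T^\downarrow\mathbf 1_A$ is therefore $e^{-s\,{\rm wt}(S)}$ times the corresponding coefficient of $\mathbf 1_{A'}$ under $\mu_{-s}$. By (5) for $\mu_{-s}$ and Lemma 5, the part of weight greater than $k$ has squared norm at most $Ce^{-2sk}\Delta\le C\gamma^2\Delta$. The upward case is symmetric. □

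**LEMMA 7** *Every $f\in\mathcal C_v^{\rm mono}$ has $(\alpha,\gamma\alpha)$-tests for both labels, with $\alpha=Cv\Lambda\Delta$.*

**Proof:** Choose $L$ so that Lemma 6 applies to all the sets $A_j$. For a layer $B=A_j\setminus A_{j+1}$, put
$$G=T^\downarrow\mathbf 1_B,\qquad G'=T^\uparrow\mathbf 1_B,\qquad q_B=(PG)(PG'),\qquad\xi=|G-PG|+|G'-PG'|.$$
Applying Lemma 6 to $A_j$ and $A_{j+1}$ gives
$$\|G-\mathbf 1_B\|^2+\|G'-\mathbf 1_B\|^2\le C\Lambda\Delta,\qquad\|\xi\|^2\le C\gamma^2\Delta. \tag{6}$$

Call $x$ *bad for $B$* if $x\notin B$ or $q_B(x)<0$. We claim that at a bad point, one factor of $q_B$ has absolute value at most $\xi$. If $x\notin A_j$, this holds because $G(x)=0$. If $x\in A_{j+1}$, it holds because $G'(x)=0$. If $q_B(x)<0$, it holds for the negative factor, because $G,G'\ge0$.

The two factors differ by at most $|G-G'|+\xi$. Therefore $|q_B|\le\xi(|G-G'|+2\xi)$ at bad points. By (6) and Cauchy–Schwarz,
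$$\mathbb E[\,|q_B|\,\mathbf 1(\text{bad for }B)\,]\le C\gamma\Lambda\Delta .$$

Summing over the layers with label $\sigma$, define
$$q=8\sum_Bq_B,\qquad Z=8\sum_B|q_B|\,\mathbf 1(\text{bad for }B).$$
Then $\mathbb EZ\le C\gamma v\Lambda\Delta$, and $|q|\le Z$ wherever $f\ne\sigma$ or $q<0$. This is the third condition for a test.

Next, suppose $x$ lies in one of these layers $B$ and both factors of $q_B(x)$ are at least $1/2$. Then $q(x)\ge2-Z(x)$. By (6), the points of $B$ at which a factor is below $1/2$ have measure at most $C\Lambda\Delta$. Also $\Pr[Z>1]\le\mathbb EZ$. This gives the second condition.

Finally, (4) gives $\|q_B\|_{\rm cell}\le\sqrt N\|G\|_{\rm cell}\|G'\|_{\rm cell}$. The layers are disjoint, so $\sum_BG^2\le1$ and $\sum_BG'^2\le1$ pointwise. Cauchy–Schwarz yields $\|q\|_{\rm cell}\le8\sqrt N$. □

**THEOREM 2** *The class $\mathcal C_v^{\rm mono}$ is learnable under any unknown product distribution from $M(R)/(\epsilon\gamma)^2$ examples, in time polynomial in that number. Here $R=v\sqrt d/\epsilon$ for random noise and $R=\Lambda v\sqrt d/\epsilon$ for malicious noise.*

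**Proof:** For malicious noise, combine Lemmas 7 and 3.

For random noise, let $f_L(x)$ be the value of $f$ at the lowest corner of the box containing $x$. A bit flip that changes $f_L$ moves this corner into or out of some $A_j$. Hence (5) and Lemma 5 at $s=0$ give $\|f_L-Pf_L\|^2\le Cv\Delta$. The boundaries of the $A_j$ are null, so $f_L\to f$ in $L^2$ and the same bound holds for $f$. Now apply Lemmas 4 and 3. □

## 7. Hiding a Concept in Malicious Noise

We turn to lower bounds. The adversary will make an entirely positive region look like a negative region that contains a few small positive patches. Matching the average label is not enough, since examples in a common patch are correlated. We must match higher moments too.

**LEMMA 8** *Let $J\ge1$ be an integer and $\theta=1/(4J^2)$. There are probability measures $\nu_+,\nu_-$ on $[0,1-\theta]$ such that*
$$\int z^j\,d\nu_+-\int z^j\,d\nu_-=2\theta j\qquad(j=0,\dots,J).$$

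**Proof:** Let $Q$ be a polynomial of degree at most $J$ with $|Q|\le1$ on $[0,1-\theta]$, and let $Q_*=\max_{[0,1]}|Q|$. Markov's polynomial inequality states that $|Q'|\le2J^2Q_*$ on $[0,1]$. Thus $Q_*\le1+Q_*/2$, and so $|Q'(1)|\le1/\theta$.

By the Hahn–Banach and Riesz theorems, the functional $Q\mapsto Q'(1)$ on these polynomials is represented by a signed measure on $[0,1-\theta]$ of total variation at most $1/\theta$. Its positive and negative parts have equal mass, as the functional vanishes on constants. Multiply both parts by $2\theta$, and add the same atom at $0$ to each to bring its mass to one. □

Fix a distribution $\mathcal D$ and finitely many disjoint *regions* $U_1,U_2,\dots$, each of mass at most $u$. Assume that their union $U$ has mass at least $10\epsilon$, and fix the target outside $U$. Give the regions independent uniform signs $\sigma_j$.

A *patch system* is a measurable family of sets $K_a$, indexed by a space with a finite measure $\rho$. Its *intensity* is $\lambda(x)=\rho\{a:x\in K_a\}$. Give each region its own independent Poisson process $\Pi_j$ with mean measure $\rho$. The *patched concept* is positive at $x\in U_j$ exactly when $\sigma_j=+1$ or $x\in K_a$ for some $a\in\Pi_j$.

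**LEMMA 9** *Let $m$ be the number of examples used by a learner for a class $\mathcal C$ under $\mathcal D$.*

*(a) If $\mathcal C$ contains every concept obtained by labeling each $U_j$ with $\sigma_j$, then $m\ge1/(20u)$ in either noise model, even if $\eta=0$.*

*(b) Suppose each patch has mass at most $\omega$, that $8J^2\gamma\le\lambda\le1/80$ on $U$, and that the patched concept lies in $\mathcal C$ with probability at least $0.99$. Then under malicious noise $m\ge(u\omega^J)^{-1/(J+1)}$.*

**Proof:** We prove (b) first. Suppose that $u\omega^Jm^{J+1}<1$. Give each $a\in\Pi_j$ an independent mark $z_a$ drawn from $\nu_{\sigma_j}$. On $U_j$, generate labels by
$$\Pr[y=-1\mid x]=\tfrac12\,e^{-\sigma_j\theta\lambda(x)}\prod_{a\in\Pi_j:\ x\in K_a}z_a . \tag{7}$$
Outside $U$, use the correct labels.

This is a legal adversary, because $2\gamma\le\theta\lambda\le\theta/80$. At a negative point, (7) equals $\frac12e^{\theta\lambda}$, which lies in $[\frac{1+\gamma}2,1]$. At a positive point, it is at most
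$$\tfrac12\max\{e^{-\theta\lambda},e^{\theta\lambda}(1-\theta)\}\le\tfrac12e^{-\theta\lambda}\le\tfrac{1-\gamma}2 .$$

Fix $j$ and condition on the sample points. Labels outside $U_j$ are independent of $\sigma_j$ and of the labels inside it. Call $a$ *crowded* if $K_a$ contains more than $J$ sample points from $U_j$, and put
$$Z=\sum_{x_i\in U_j}\rho\{a\text{ crowded}:x_i\in K_a\}.$$
Modify the experiment by deleting the crowded indices from $\rho$, both in the Poisson process and in $\lambda$. The original process contains a crowded index with probability at most $Z$. If it contains none, the probabilities (7) at the sample points change by at most $Z$ in total. For either sign, the modification therefore changes the law of the labels by at most $2Z$ in total variation.

Let $T$ be a set of sample points in $U_j$, and let $N_T(a)$ count those in $K_a$, with multiplicity. By the exponential formula for Poisson processes, the probability in the modified experiment that all of $T$ is labeled $-1$ is
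$$2^{-|T|}\exp\left(\int_{a\text{ not crowded}}\Big[\int z^{N_T(a)}d\nu_{\sigma_j}(z)-1-\sigma_j\theta N_T(a)\Big]d\rho(a)\right).$$
Since $N_T(a)\le J$, Lemma 8 shows that this does not depend on $\sigma_j$. These probabilities determine the law of the labels. Hence the two original laws of the sample, for $\sigma_j=\pm1$, differ in total variation by at most
$$4\,\mathbb EZ\le4\cdot mu\cdot\tfrac1{80}\cdot(m\omega)^J<\tfrac1{20}.$$
Here $(m\omega)^J$ bounds the probability that $J$ further sample points fall in a given patch.

For each $x\in U_j$ it follows that $\Pr[h(x)\ne\sigma_j]\ge0.475$. Also $\Pr[f(x)\ne\sigma_j]\le1/80$. So the expected error inside $U$ is at least $0.46\,\mathcal D(U)$. A successful learner has expected error inside $U$ at most $\epsilon+(\frac13+0.01)\mathcal D(U)<0.45\,\mathcal D(U)$, a contradiction.

For (a), if $mu<1/20$, then the sample misses $U_j$ with probability at least $19/20$. The preceding paragraph then applies with $f=\sigma_j$ on $U_j$. □

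## 8. Lower Bounds for $\mathcal C_v^{\rm mono}$ Under a Uniform Distribution

Write $|x|=\sum_ix_i$. A *window* is the set of points for which $|x|$ lies in a given interval. Take at most $r=\lceil v/2\rceil$ consecutive windows. Label everything below them $-1$ and everything above them $+1$.

Any such concept that is nondecreasing within each window belongs to $\mathcal C_v^{\rm mono}$. Indeed, it needs one monotone surface inside each window and one between each pair of consecutive windows, for a total of at most $2r-1\le v$.

**LEMMA 10** *Suppose the windows have total mass at least $60\epsilon$. Suppose also that for each $t\in[1,d]$ there is a patch system with intensity in $[1,e^t]$ on the windows, in which every patch has mass at most $\omega(t)$ and is the intersection of an up-set with one window. Let $u=\min\{1,\omega(1)\}$.*

*Then learning $\mathcal C_v^{\rm mono}$ requires $1/(20u)$ examples in either noise model. If $\Lambda$ exceeds an absolute constant, then under malicious noise it requires $(u\,\omega(t)^J)^{-1/(J+1)}$ examples, for $t=\Lambda/2$ and every integer $1\le J\le\lceil t\rceil$.*

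**Proof:** Draw a Poisson collection of patches from the system for $t=1$. Each point of a window is covered exactly once with probability $\lambda e^{-\lambda}\ge e^{1-e}>1/6$. Fix an outcome in which such points have mass at least $10\epsilon$.

For each chosen patch, let its region be the set of points covered by it alone. Within the windows, label uncovered points $-1$ and multiply covered points $+1$. If $x\le y$ lie in one window and $x$ is in a region, then $y$ is in the same region or is multiply covered. Thus any choice of nondecreasing functions on the regions gives a concept in $\mathcal C_v^{\rm mono}$. Lemma 9(a) gives the first claim.

For the second, take the system for $t=\Lambda/2$ and multiply $\rho$ by $e^{-t}/80$. Since $\gamma\le e^{1-2t}$, we have $8\lceil t\rceil^2\gamma\le e^{-t}/80$ once $\Lambda$ is large enough. The patched concept is nondecreasing on every region, so Lemma 9(b) applies. □

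**THEOREM 3** *Let $\epsilon$ be at most a sufficiently small absolute constant. Let $R=v\sqrt d/\epsilon$ for random noise and $R=\Lambda v\sqrt d/\epsilon$ for malicious noise. Learning $\mathcal C_v^{\rm mono}$ under the uniform distribution on $[0,1]^d$ requires*
$$\max\{c\,e^{c\min(R,d)},\ (cR/d)^d\}$$
*examples. The first of these two bounds also holds under the uniform distribution on $\{0,1\}^d$.*

**Proof:** When $\Lambda$ is bounded by a constant, the malicious bounds follow from the first claim of Lemma 10 just as the random ones do. We may therefore assume that both claims of that lemma apply. Put $W=C_1\epsilon\sqrt d/r$, where $C_1$ is a large constant and $C_1\epsilon\le1$.

*The Boolean cube.* Take $\lceil C_1\epsilon\sqrt d\rceil$ consecutive levels, starting at $\lceil d/2\rceil$. Each has mass at least $c/\sqrt d$, so together they have mass at least $60\epsilon$. Split them into at most $r$ windows, in each of which $|x|$ varies by at most $W$.

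Let $w=\lfloor\min\{d/4,\,td/(4W)\}\rfloor$. For each window and each set of $w$ coordinates, take as a patch the points of the window at which those coordinates all equal $1$. Its mass is at most $\omega(t)=2^{-w}$.

A point lies in $\binom{|x|}w$ patches. This number grows by a factor of at most $1+4w/d$ per level, and so by at most $e^t$ across a window. Normalizing counting measure separately in each window gives intensity in $[1,e^t]$.

Lemma 10 now gives $2^w/20$ examples with $t=1$. Under malicious noise, taking $J=1$, it gives $2^{w/2}$ examples with $t=\Lambda/2$. These are the first bounds claimed. They transfer to $[0,1]^d$ by rounding each coordinate at $1/2$.

*The continuous cube.* Apply the increasing map $x_i\mapsto-\ln(1-x_i)$, so that the coordinates are independent standard exponentials. The density of $|x|$ is at most $1$ everywhere and at least $c/\sqrt d$ on $[d,d+\sqrt d]$. Given $|x|$, the point is uniform on a simplex. Take $r$ consecutive windows of width $W$, starting at $d$. Their total mass is at least $60\epsilon$.

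Consider the window $s_0\le|x|<s_0+W$, and let $H=dW/t$. For $a\in\mathbb R^d$ with $\sum_ia_i=s_0-H$, let $K_a$ be the set of points $x\ge a$ in the window. Let $\rho$ be a multiple of surface measure on the bounded set of $a$ for which $K_a$ is nonempty.

The indices $a\le x$ form a simplex of volume proportional to $(H+|x|-s_0)^{d-1}$. We may therefore normalize $\rho$ so that
$$\lambda(x)=\Big(1+\frac{|x|-s_0}H\Big)^{d-1}\in[1,e^t].$$
At each value of $|x|$, a patch lies in a copy of the whole simplex scaled by at most $(H+W)/d\le2W/t$. Its mass is thus at most
$$W(2W/t)^{d-1}\le(4W/t)^d=:\omega(t).$$

Lemma 10 gives $(4W)^{-d}/20$ examples under random noise. Under malicious noise, with $t=\Lambda/2$ and $J=\lceil t\rceil$, it gives at least
$$\Big(\frac t{4W}\Big)^dt^{-d/(J+1)}\ge\Big(\frac t{8W}\Big)^d .$$
In each case this is at least $(cR/d)^d$. □

Theorems 2 and 3 together give our main conclusion.

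**COROLLARY 2** *Suppose $\epsilon\le\min\{c,v/\sqrt d\}$ and $\epsilon\gamma\ge2^{-O(d)}$. The sample complexity of $\mathcal C_v^{\rm mono}$ under product distributions is*
$$\Theta\Big(\frac v{\epsilon\sqrt d}\Big)^d\ \text{ with random noise,}\qquad\Theta\Big(\frac{v\min\{d,\ln(e/\gamma)\}}{\epsilon\sqrt d}\Big)^d\ \text{ with malicious noise.}$$

For example, take $v=1$, $\epsilon=d^{-1/2}$ and $\gamma=1/d$. Random noise allows learning from $2^{O(d)}$ examples, while malicious noise requires $\Theta(\log d)^d$.

## 9. Lower Bounds for $\mathcal C_v^{\rm cross}$ Under a Uniform Distribution

In Section 8, the intensity of the patches grew exponentially across each window, which limited the adversary to a factor $\ln(1/\gamma)$. Without monotonicity, the intensity can be kept low everywhere.

**THEOREM 4** *Let $v\ge2$ and $\epsilon\le1/10$. Learning $\mathcal C_v^{\rm cross}$ under the uniform distribution requires $(cv/\epsilon)^d$ examples in either noise model. If $v\ge Cd\ln(v/(\epsilon\gamma))$, then under malicious noise it requires*
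$$\Big(\frac{cv}{\epsilon\gamma\ln^2(e/\gamma)}\Big)^d$$
*examples.*

**Proof:** For an integer $r\ge1$, let $n=\lfloor r/(10\epsilon)\rfloor$ and divide $\mathcal X$ into $n^d$ equal cubes. The regions are the cubes whose index sum modulo $n$ lies in $\{0,\dots,r-1\}$. They have total mass $r/n\ge10\epsilon$, and each axis-parallel line meets $r$ of them. Label all other points $-1$. With $r=\lfloor v/2\rfloor$, Lemma 9(a) gives the first claim.

For the second, take $r=\lfloor v/4\rfloor$, $J=\lceil\ln(e/\gamma)\rceil$ and $\lambda=8J^2\gamma$. If $\lambda>1/80$, the first claim already suffices. Otherwise let $n'=\lfloor1/(10\lambda)\rfloor$. Take as patches the $(nn')^d$ cubes of the finer uniform grid, each with $\rho$-mass $\lambda$.

A line meets $rn'$ fine cubes inside the regions. The number of these selected by their own region's process is dominated by a Poisson variable of mean $r/10$. It exceeds $r$ with probability at most $(e/10)^r\le e^{-r}$.

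There are $d(nn')^{d-1}$ rows of fine cubes, and $nn'\le v/(\epsilon\gamma)$. By the hypothesis on $v$, with probability at least $0.99$ no row has more than $r$ selected cubes. The positive part of every line is then a union of at most $2r$ intervals, so the patched concept belongs to $\mathcal C_v^{\rm cross}$.

Since $n'\le1/\gamma\le e^J$, Lemma 9(b) gives
$$m\ge(nn')^d(n')^{-d/(J+1)}\ge(nn'/e)^d.\qquad\square$$

## 10. Concluding Remarks

For the geometric concepts studied here, the random noise rate enters our upper bounds only through a factor $\gamma^{-2}$. Malicious classification noise changes the base of the exponential in $d$. The change is logarithmic in $1/\gamma$ for monotone surfaces, until $\gamma$ is exponentially small in $d$. It can be nearly linear in $1/\gamma$ when the boundary may break into many small pieces.

Some gaps remain. When $R<d$, Theorems 2 and 3 differ by a factor $\log(2d/R)$ in the exponent, as do the noise-free bounds of [2, 3] up to the form of the logarithm. The malicious bound in Theorem 4 needs large $v$ and loses $\ln^2(e/\gamma)$ in the base. That theorem is also stated in terms of crossings, and its concepts may have variant larger than $v$. Lemma 7 uses a common orientation for the $v$ surfaces, and we do not know whether the same bound holds when each surface has its own. Lastly, our algorithm treats different cells independently but is sequential within a cell. It would be interesting to attain these sample sizes in polylogarithmic parallel time.

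## Notes

1. The surfaces of [4] may be discontinuous. In that generality the count of intersected cells in [4, Lemma 7] needs a further hypothesis, such as monotonicity. Tiny spheres, one per cell and with no two on a common axis-parallel line, have variant at most $2^d$ however fine the grid is. Theorem 1 does not count intersected cells.
2. The hypothesis uses $d$ tie-breaking numbers for its input. Drawing them once and fixing them makes it deterministic without changing its expected error.
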